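# The Minimax Variance of Anytime Stochastic Gradient Descent: Which Workers to Hear From

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Anytime-Gradients scheme of Ferdinand and Draper, workers run stochastic gradient descent for a fixed time and a master averages their outputs in proportion to the work done. These weights come from a claimed $O(1/Q)$ bound on the variance of the optimality gap, where $Q$ is the total number of steps. We determine the smallest worst-case variance that a combining rule can achieve on smooth convex problems, up to constant factors and for every profile of worker speeds. The best guarantee in terms of $Q$ is $\Theta(Q^{-4/5}\log^{-1/5}Q)$, so no weights guarantee $O(1/Q)$. With proportional weights the variance need not tend to zero at all. For $N$ identical workers taking $q$ steps each, plain averaging has worst-case variance $\Theta(\min\{1/q,\,1/(Nq^{3/4})\})$. Even then it is not optimal: at $N=q^{1/4}$, unequal weights gain a factor $\Theta(\log q/\log\log q)$.

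## I. Introduction

Synchronous parallel stochastic gradient descent (SGD) runs at the pace of its slowest workers, the *stragglers*. One remedy is to use only the fastest workers [2]. Ferdinand and Draper [1] proposed another: give every worker the same amount of time and combine whatever each has finished. Worker $v$ then completes its own number $q_v$ of steps, and the master must decide how to weight the outputs.

The bound in [1] on the expected optimality gap is minimized by keeping only the fastest worker. That paper therefore chooses the weights $\lambda_v$ to minimize the *variance* of the gap. It states the bound $O(\sum_v\lambda_v^2/q_v)$, which leads to $\lambda_v=q_v/Q$ and variance $O(1/Q)$, where $Q=\sum_vq_v$.

The expected gap of averaging methods is by now well studied. Averaging does not remove the bias of local solutions [3]. Two of the most relevant later papers are [4], which gives the sharp rate of local SGD, and [5], which gives the minimax rate under intermittent communication up to logarithmic factors. For unequal step counts, [6] corrects an inconsistency caused by heterogeneous data, and [7] selects weights by minimizing upper bounds on the next objective value. Work on reproducibility [8] bounds the run-to-run deviation of the parameter vector. None of these results determines the variance of the gap, which a common bias does not control.

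In this work we solve the design problem of [1]. Order the workers so that $q_1\ge\dots\ge q_N\ge1$, and let $r(k,q)$ be the unique solution $r\in(0,1]$ of

$$k\,r=q^{(1-r)/4}.\tag{1}$$

We show that the minimax variance has order

$$\min_{1\le k\le N}\frac{r(k,q_k)}{q_k}.$$

The lower bound comes from a six-dimensional problem in which the master's average lands in a region that no worker visits. The matching upper bound uses only the $k$ fastest workers and spreads their weights over many scales. The variance and high-probability bounds stated in [1] are false as a consequence.

## II. Combining Rules

### A. Problem formulation

Fix $L,G,\sigma,D>0$. An *instance* consists of a closed convex set $X\subset\mathbb R^d$, a starting point $x_0\in X$, a finite data set, and losses $f(\cdot,a)$ that are convex with $L$-Lipschitz gradients on $\mathbb R^d$. Let $F(x)=E f(x,a)$ for a uniformly drawn sample $a$, and let $x^*$ minimize $F$ on $X$. For all $x,x'\in X$ we require

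$$\tfrac12\|x-x'\|^2\le D^2,\qquad\|\nabla f(x,a)\|\le G,\qquad E\|\nabla f(x,a)-\nabla F(x)\|^2\le\sigma^2.$$

As in the analysis of [1], we study one epoch with given step counts. Each worker starts at $x_0$, samples independently from the whole data set, and computes

$$x_{v,t+1}=\Pi_X\big(x_{vt}-\eta_t\nabla f(x_{vt},a_{vt})\big),\qquad\eta_t=\frac1{L+\sigma\sqrt{t+1}/D},$$

where $\Pi_X$ is Euclidean projection. It returns

$$x_v=\frac1{q_v+1}\sum_{t=0}^{q_v}x_{vt}.$$

This is the proximal update analyzed in [1, App. B], with the time average normalized so that $x_v\in X$. The master forms $x=\sum_v\lambda_vx_v$. Its optimality gap is

$$Z=F(x)-F(x^*),$$

and $\mathcal V[Z]$ denotes the variance of the gap.

A *combining rule* chooses weights $\lambda_v\ge0$ that sum to one. It may also *truncate*, that is, use the output that worker $v$ had after $q_v'\in\{1,\dots,q_v\}$ steps. These choices may depend on the profile $(q_v)$ and on $L,G,\sigma,D$, but not on the instance or the samples. The *minimax variance* of a profile is

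$$V^*=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \mathcal V[Z].$$

Allowing truncation strengthens our lower bound. We will see that it changes $V^*$ by at most a logarithmic factor.

### B. Combining operation at the master node

For $k\ge1$ and $0<R\le1/4$, put $h=\lfloor Rk/2\rfloor$ and $W_i=\prod_{j=1}^{i-1}(1+R/j)^{-1}$. The *tapered weights* are

$$\lambda_i=\begin{cases}W_i-W_{i+1}=RW_{i+1}/i,&i\le h,\\ W_{h+1}/(k-h),&h<i\le k.\end{cases}\tag{2}$$

They sum to one. They decay like $R\,i^{-1-R}$ up to index $h$ and are constant afterwards.

The *tapered rule of size $k$* works as follows.

1. Keep the $k$ fastest workers and truncate each to $q_k$ steps.
2. If $r(k,q_k)\le1/8$, use the weights (2) with $R=2r(k,q_k)$. Otherwise use equal weights.

### C. Comparison to existing results

The proof of [1, Thm. 2] bounds $Z$ above by another random variable and then compares the two variances. Variance is not monotone, so this step is invalid. Our lower bounds show that its conclusion also fails.

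For identical workers, the usual Efron–Stein argument for convex functions [9], [10, Ch. 3] gives the valid bound $O(1/(N\sqrt q))$. We refine that argument to obtain the sharp exponent $3/4$ in place of $1/2$.

For i.i.d. outputs, equal weights minimize the *mean* of every convex function of the weighted average [11]. Our results show that they do not minimize the worst-case variance.

Two ideas used below have earlier counterparts. Spreading weight over many scales, so that an adversary can exploit only one, resembles selective prediction [12]. Changing an objective where the algorithm does not query it is the classical resisting-oracle idea [13].

## III. Convergence Analysis

### A. Preliminaries

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $L,G,\sigma,D$.

By (1), $r(k,q)$ is nonincreasing in $k$ and nondecreasing in $q$. Since $r/q^{1/4}=q^{-r/4}/k$, the ratio $r(k,q)/q$ is nonincreasing in $q$. Also,

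$$\frac{c}{\ln(eq)}\min\Big\{1,\frac{q^{1/4}}k\Big\}\le r(k,q)\le\min\Big\{1,\frac{q^{1/4}}k\Big\}.\tag{3}$$

For the left inequality, note that either $r\ge1/\ln(eq)$ or $q^{-r/4}\ge e^{-1/4}$.

We need one standard estimate for a single worker.

**Lemma 1.** $E[(F(x_v)-F(x^*))^2]\le C/q_v$.

*Proof:* See Appendix A.

### B. Expected gap and its variance

**Theorem 2.** For every profile, every $k\le N$ and every instance, the tapered rule of size $k$ satisfies

$$E[Z]\le\frac C{\sqrt{q_k}},\qquad\mathcal V[Z]\le C\,\frac{r(k,q_k)}{q_k}.$$

Equal weights on the $k$ fastest workers, without truncation, satisfy the same bound on $E[Z]$, and

$$\mathcal V[Z]\le C\min\Big\{\frac1{q_k},\frac1{kq_k^{3/4}}\Big\}.$$

*Proof:* See Section IV.

**Theorem 3.** For every profile and every combining rule, there are an index $k$ and an instance in $\mathbb R^6$ such that

$$E[Z]\ge\frac c{\sqrt{q_k}},\qquad\mathcal V[Z]\ge c\,\frac{r(k,q_k)}{q_k}.$$

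*Proof:* See Appendix C. The proof selects a member of the following family of instances.

**Lemma 4.** Let $\lambda$ be any weights, used without truncation. Let $q\in\{q_1,\dots,q_N\}$ be a weighted median, meaning that $\{v:q_v\ge q\}$ and $\{v:q_v\le q\}$ each have weight at least $1/2$. There is a probability vector $b$ with the following properties.

1. If $q_v<c_0q$, then $b_v=0$, where $c_0\in(0,1)$ depends only on $L,\sigma,D$. If $q_v\ge q$, then $b_v\ge\lambda_v/2$. If all step counts are equal, then $b=\lambda$.
2. For every $\theta\in[q^{-1/4},1]$, there is an instance in $\mathbb R^6$ on which $Z\ge c/\sqrt q$ always holds and

$$\mathcal V[Z]\ge\frac cq\,\rho(\theta),\qquad\rho(\theta)=\frac{\sum_v\min\{b_v,\theta\}^2}{\theta\sum_v\min\{b_v,\theta\}}.$$

*Proof:* See Appendix B.

Theorems 2 and 3 together give the main result.

**Theorem 5.** For every profile,

$$V^*\asymp\min_{1\le k\le N}\frac{r(k,q_k)}{q_k}.$$

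Moreover, for every combining rule, some tapered rule is at least as good, up to constants, in both worst-case mean and worst-case variance.

By (3), equal weights on a suitable number of the fastest workers come within a factor $O(\ln(eq_1))$ of $V^*$ without truncation. Discarding stragglers, as in [2], is therefore nearly optimal for the criterion of [1].

### C. Total work and identical workers

**Corollary 6.** For $Q\ge2$, the maximum of $V^*$ over all profiles with total work $Q$ is of order $(Q^4\ln Q)^{-1/5}$.

*Proof:* See Appendix E.

**Corollary 7.** Suppose that $q_v=q$ for all $v$. Equal weights have worst-case variance of order

$$\min\Big\{\frac1q,\frac1{Nq^{3/4}}\Big\},$$

whereas $V^*\asymp r(N,q)/q$. For $N=q^{1/4}\to\infty$, these quantities have orders $1/q$ and $\ln\ln q/(q\ln q)$, respectively.

*Proof:* For equal weights, apply Lemma 4 with $\theta=\max\{1/N,q^{-1/4}\}$. Then $\rho(\theta)=\min\{1,q^{1/4}/N\}$, which matches Theorem 2. The value of $V^*$ follows from Theorem 5. When $N=q^{1/4}$, equation (1) reads $r\ln N=\ln(1/r)$, so $r\sim\ln\ln N/\ln N$. ∎

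Thus, even without stragglers, the bound $O(1/Q)$ for equal weights is too small by a factor of order $\min\{N,q^{1/4}\}$.

### D. Proportional weights and the high-probability bound

With stragglers, proportional weights can lose a factor of order $Q$.

**Corollary 8.** Let $Q$ be a multiple of three. Suppose one worker takes $Q/3$ steps and $2Q/3$ workers take one step each. For the weights $\lambda_v=q_v/Q$, some instance has

$$\mathcal V[Z]\ge c\qquad\text{and}\qquad P(Z-E[Z]\ge c)\ge c.$$

The fastest worker alone has variance $O(1/Q)$ on every instance.

*Proof:* Apply Lemma 4 with $q=\theta=1$. Since $b_1\ge1/6$, we have $\rho(1)\ge1/36$, which gives the variance bound. Next, $|Z-EZ|\le\sqrt2GD$, so

$$E(Z-EZ)_+=\tfrac12E|Z-EZ|\ge\frac{\mathcal V[Z]}{2\sqrt2GD}.$$

Together with the same bound on $|Z-EZ|$, this gives the probability statement. The last claim is Lemma 1. ∎

This rules out the bound $Z-EZ=O(1/Q)$ stated in [1, Cor. 6] for each fixed confidence level.

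## IV. Generalization to Other Local Solvers

The upper bounds use nothing about SGD beyond Lemma 1. They follow from dimension-free inequalities for convex functions of an average.

**Theorem 9.** Let $x_1,\dots,x_k$ be independent random points of $X$ with $E[(F(x_i)-F(x^*))^2]\le\varepsilon^2$. Put $n=1+4D\sqrt{L/\varepsilon}$. For all weights, $E[Z^2]\le\varepsilon^2$. In addition:

1. Equal weights give $\mathcal V[Z]\le16\,\varepsilon^2\min\{1,n/k\}$.
2. If the $x_i$ are identically distributed, the weights (2) give

$$\mathcal V[Z]\le\varepsilon^2\big(56R+128\,n\,k^{-1-R}\big).$$

*Proof:* See Appendix D.

*Proof of Theorem 2:* By Lemma 1 we may take $\varepsilon=C/\sqrt{q_k}$, so $n\asymp q_k^{1/4}$. This gives the bounds on the mean and the bound for equal weights.

For the tapered rule, write $r=r(k,q_k)$. If $r>1/8$, then $\mathcal V[Z]\le\varepsilon^2$ suffices. Otherwise $R=2r$, and (1) gives $k\ge q_k^{1/8}$. Hence

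$$q_k^{1/4}k^{-1-2r}\le q_k^{(1-r)/4}/k=r.$$

The truncated outputs are i.i.d., so part 2 of Theorem 9 completes the proof. ∎

## V. Conclusion

We found the minimax variance of the combining step in Anytime-Gradients for every speed profile. The best guarantee in terms of total work is $(Q^4\ln Q)^{-1/5}$. It is attained by keeping the fastest workers and tapering their weights, while proportional weights can leave the variance bounded away from zero.

These results concern the setting analyzed in [1]: one epoch, averaged iterates, and its step-size schedule. We have not optimized the dependence on $L,G,\sigma,D$. Other schedules, several epochs, and sample-dependent weights remain open.

## Appendix A: Proof of Lemma 1

Write $q=q_v$ and $g_t=\nabla f(x_{vt},a_{vt})$, and run one extra step for the analysis. Nonexpansiveness of the projection gives

$$\langle g_t,x_{vt}-x^*\rangle\le\frac{\|x_{vt}-x^*\|^2-\|x_{v,t+1}-x^*\|^2}{2\eta_t}+\frac{\eta_tG^2}2.$$

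Sum over $0\le t\le q$. Since $\eta_t$ decreases and $F$ is convex,

$$0\le(q+1)\big(F(x_v)-F(x^*)\big)\le\frac{D^2}{\eta_q}+\frac{G^2D}\sigma\sqrt{q+1}+\sum_{t=0}^q\langle\nabla F(x_{vt})-g_t,x_{vt}-x^*\rangle.$$

The last sum consists of martingale differences and has second moment at most $2\sigma^2D^2(q+1)$. Taking $L^2$ norms proves the lemma. ∎

## Appendix B: Proof of Lemma 4

The construction has three parts. Two coordinates follow a bent deterministic path that avoids its own average. The other four record a rare event at the first step and reveal it after a delay. A term of the loss that is active only near the average converts these rare events into fluctuations of $Z$.

### 1) Rescaling

Put $\alpha=L/8$, $\gamma_t=\alpha\eta_t$, $\gamma=\gamma_0\le1/8$, $\beta=\alpha D/\sigma$ and $\Gamma_t=\sum_{s<t}\gamma_s$. Then

$$\frac\gamma{\sqrt{t+1}}\le\gamma_t\le\frac\beta{\sqrt{t+1}},\qquad\gamma\sqrt t\le\Gamma_t\le2\beta\sqrt t.\tag{4}$$

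We will construct convex losses $f$ on $\mathbb R^6$ with $8$-Lipschitz gradients. Their gradients will have norm at most $3/\gamma$ on a box contained in $[0,1]^6$. We analyze projected SGD on this box with steps $\gamma_t$.

This suffices. Let $\ell=\min\{\gamma G/(3\alpha),\gamma\sigma/(3\alpha),D/\sqrt3\}$. The losses $\alpha\ell^2f(x/\ell,a)$, on the box scaled by $\ell$, form an instance. Its iterates divided by $\ell$ are those that we analyze, and its gap is multiplied by the constant $\alpha\ell^2$.

### 2) A path that avoids its average

Define an auxiliary random time $\tau$ by drawing $v$ with probability $\lambda_v$ and then drawing $\tau$ uniformly from $\{0,\dots,q_v\}$. Let $t_0=\lfloor q/4\rfloor$ and $t_1=\lceil q/2\rceil$. The median property gives

$$P(\tau\le t_0)\ge\tfrac18,\qquad P(\tau\ge t_1)\ge\tfrac14,\qquad P(\tau\le q)\ge\tfrac12.\tag{5}$$

Set

$$\mu_0=\min\Big\{1,\frac1{4\beta}\Big\},\quad\mu=\frac{\mu_0}{\sqrt q},\quad\delta=\frac{\mu_0\gamma}{256},\quad\pi_t=\prod_{s<t}(1-\mu\gamma_s),\quad\bar\pi=E\pi_\tau.$$

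For $t\le q$ we have $\pi_t\ge1-\mu\Gamma_t\ge1/2$. Thus $\bar\pi\ge1/4$, and

$$\pi_{t_0}-\pi_{t_1}=\sum_{s=t_0}^{t_1-1}\mu\gamma_s\pi_s\ge\frac q4\cdot\frac{\mu\gamma}{2\sqrt q}=32\delta.$$

Because $\pi_t$ decreases, (5) yields

$$E(\pi_\tau-\bar\pi)_+=\tfrac12E|\pi_\tau-\bar\pi|\ge\tfrac1{16}\big[(\pi_{t_0}-\bar\pi)_++(\bar\pi-\pi_{t_1})_+\big]\ge2\delta.$$

Define the path and its average by

$$y^{(t)}=\big(\pi_t,\max\{\pi_t,\bar\pi\}\big),\qquad\bar y=Ey^{(\tau)}=\big(\bar\pi,\ \bar\pi+E(\pi_\tau-\bar\pi)_+\big).$$

The point $\bar y$ is at distance at least $\delta$ from each of the lines $y_2=y_1$ and $y_2=\bar\pi$. Every $y^{(t)}$ lies on one of them, so

$$\|y^{(t)}-\bar y\|\ge\delta\quad\text{for all }t.\tag{6}$$

### 3) The delay and the vector $b$

Let $\nu=1/\Gamma_{t_1}\le1/\gamma$ and

$$\varphi_t=\gamma+\min\{1,\nu\Gamma_t\}-\min\{1,\gamma+\nu\Gamma_t\}\in[0,\gamma].$$

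Then $\varphi_t=\gamma$ for $t\ge t_1$. Also, $\varphi_t=0$ whenever $\nu\Gamma_t\le1/2$. By (4), the latter holds for $t\le c_0q$, where $c_0=\gamma^2/(32\beta^2)$.

Let $\bar\varphi_v$ be the average of $\varphi_0,\dots,\varphi_{q_v}$, and set

$$B=\sum_v\lambda_v\bar\varphi_v,\qquad b_v=\lambda_v\bar\varphi_v/B.$$

If $q_v\ge q$, then $\bar\varphi_v\ge\gamma/2$. Therefore $\gamma/4\le B\le\gamma$, and property 1 follows.

### 4) The losses

Use coordinates $z=(w,u_1,u_2,u_3,y_1,y_2)$, the box $[0,1]^5\times[\bar\pi,1]$, and the starting point $(1,0,0,0,1,1)$. Define

$$\psi(s)=\max_{0\le\xi\le1}\big(\xi s-\xi^2/2\big).$$

This function is $0$ for $s\le0$, equals $s^2/2$ on $[0,1]$, and equals $s-1/2$ for $s\ge1$. Put

$$\kappa=\frac{\mu\delta^2}2,\qquad\zeta(z)=u_1-u_2+u_3,\qquad H(y)=\delta^2\psi\Big(\frac{\|y-\bar y\|}\delta\Big),$$

$$S(z)=\kappa-\frac{\kappa\,\zeta(z)}{B\theta}-\mu H(y).$$

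For $a\in\{0,1\}$, the loss is

$$f(z,a)=\frac w\gamma+a\,\psi(w-u_1-u_2)-\nu(u_2+u_3)+\frac\mu2\|y\|^2+\kappa\,\psi\Big(\frac{S(z)}\kappa\Big).\tag{7}$$

Let $\hat b_v=\min\{1,b_v/\theta\}$, so that $\sum_v\hat b_v\ge1$. The data set has $\lceil4\sum_v\hat b_v\rceil$ samples, exactly one of which has $a=1$. Hence $p=P(a=1)$ satisfies

$$\frac1{5\sum_v\hat b_v}\le p\le\frac1{4\sum_v\hat b_v}\le\frac14.\tag{8}$$

*Convexity.* The gradient $\nabla H(y)$ is the projection of $y-\bar y$ onto the ball of radius $\delta$. It is $1$-Lipschitz, so $\frac12\|y\|^2-\xi H(y)$ is convex for $\xi\in[0,1]$. The last two terms of (7) sum to

$$\max_{0\le\xi\le1}\Big\{\frac\mu2\|y\|^2+\xi S(z)-\frac{\kappa\xi^2}2\Big\},$$

which is a maximum of convex functions. The other terms are convex as well.

*Smoothness.* Since $B\theta\ge\gamma q^{-1/4}/4$ and $\kappa\le\delta^2/(2\sqrt q)$,

$$\|\nabla S\|^2\le\kappa\Big(\frac{3\kappa}{B^2\theta^2}+2\mu\Big)\le\kappa\Big(\frac{24\delta^2}{\gamma^2}+2\Big)\le3\kappa\le1.$$

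The gradient of the last term of (7) is $\psi'(S/\kappa)\nabla S$, so its Lipschitz constant is at most $3+\mu\le4$. The second and fourth terms contribute at most $3$ and $1$. Thus $\nabla f$ is $8$-Lipschitz. On the box,

$$\|\nabla f\|\le\frac{1+\sqrt2}\gamma+\sqrt3+\sqrt2+1\le\frac3\gamma.$$

### 5) The iterates

Write $a_v$ for the first sample drawn by worker $v$. We claim that its iterate at each time $t\ge1$ is

$$w=0,\quad u_1=\gamma a_v,\quad u_2=\min\{1,\gamma a_v+\nu\Gamma_t\},\quad u_3=\min\{1,\nu\Gamma_t\},\quad y=y^{(t)}.\tag{9}$$

At the starting point and at every point (9), we have $\zeta=a_v\varphi_t\ge0$. By (6), we also have $\mu H(y)\ge\kappa$. Hence $S\le0$, and the last term of (7) has zero gradient at these points.

The first step now gives (9), because $\psi'(1)=1$. Afterwards $w-u_1-u_2\le0$, so the second term also has zero gradient. The remaining terms and coordinatewise projection give (9) by induction.

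It follows that the master's point has $y=\bar y$ and $\zeta=B\sum_vb_va_v$. There, the last term of (7) equals

$$\frac\kappa2\Big(1-\sum_v\frac{b_va_v}\theta\Big)_+^2=\frac\kappa2\Big(1-\sum_v\hat b_va_v\Big)_+^2.\tag{10}$$

### 6) The gap and its variance

At the feasible point $(0,0,1,1,0,\bar\pi)$, the objective equals $-2\nu+\mu\bar\pi^2/2$. At the master's point it is at least $-2\nu+\mu\bar\pi^2$. Therefore $Z\ge\mu/32=c/\sqrt q$.

The gap is a function of the independent bits $a_v$. By (9), every term of $F$ at the master's point is nonincreasing in every bit.

Fix $v$. By (8) and Markov's inequality, $\sum_{j\ne v}\hat b_ja_j\le1/2$ with probability at least $1/2$. For $s\in[1/2,1]$,

$$s^2-(s-\hat b_v)_+^2\ge s\min\{s,\hat b_v\}\ge\hat b_v/4.$$

Applying this to (10) gives

$$E[Z\mid a_v=0]-E[Z\mid a_v=1]\ge\kappa\hat b_v/16.$$

The variables $E[Z\mid a_v]-EZ$ are projections of $Z-EZ$ onto mutually orthogonal subspaces. Bessel's inequality and (8) give

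$$\mathcal V[Z]\ge p(1-p)\frac{\kappa^2}{256}\sum_v\hat b_v^2\ge\frac{3\kappa^2}{5120}\cdot\frac{\sum_v\hat b_v^2}{\sum_v\hat b_v}=\frac{3\kappa^2}{5120}\,\rho(\theta).$$

Since $\kappa^2=c/q$, this proves property 2. ∎

## Appendix C: Proof of Theorem 3

First suppose that the rule does not truncate. Take $q$ and $b$ from Lemma 4, and let $k=|\{v:q_v\ge c_0q\}|$. Then $b$ has at most $k$ nonzero entries, and $c_0q\le q_k\le q$.

Let $\rho^*$ be the maximum of $\rho$ on $[q^{-1/4},1]$. Put $\Phi(\theta)=\sum_v\min\{b_v,\theta\}$. This function is piecewise linear, and $\Phi(1)=1$. At all but finitely many points of the interval,

$$\theta\,\Phi'(\theta)=\theta\,|\{v:b_v>\theta\}|\le\frac1\theta\sum_v\min\{b_v,\theta\}^2\le\rho^*\Phi(\theta).$$

Integrating $\Phi'/\Phi\le\rho^*/\theta$ gives $\Phi(q^{-1/4})\ge q^{-\rho^*/4}$. The Cauchy–Schwarz inequality on the support of $b$ then gives

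$$\rho^*\ge\rho(q^{-1/4})\ge\frac{q^{1/4}\,\Phi(q^{-1/4})}k\ge\frac{q^{(1-\rho^*)/4}}k.$$

Comparing with (1), we obtain $\rho^*\ge r(k,q)\ge r(k,q_k)$. Since $q\le q_k/c_0$, the instance for a maximizing $\theta$ satisfies both required bounds.

If the rule truncates, apply this argument to the truncated counts, sorted in decreasing order. The $k$-th of them is at most $q_k$. Both $q^{-1/2}$ and $r(k,q)/q$ are nonincreasing in $q$, so the same bounds follow. ∎

## Appendix D: Proof of Theorem 9

Assume $F(x^*)=0$. Put $\Delta_j=F(x_j)$ and $\bar\Delta=\sum_j\lambda_j\Delta_j$. Convexity gives $0\le Z\le\bar\Delta$, so $EZ^2\le E\bar\Delta^2\le\varepsilon^2$.

Let $E_j$ denote conditional expectation given $x_1,\dots,x_j$. Then

$$\mathcal V[Z]=\sum_je_j,\qquad e_j=E(E_jZ-E_{j-1}Z)^2.$$

### 1) The tangent plane at the master's point

Let $g=\nabla F(x)$ and $g^*=\nabla F(x^*)$. Define the affine functions

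$$A(z)=Z+\langle g,z-x\rangle,\qquad A^*(z)=\langle g^*,z-x^*\rangle.$$

Both lie below $F$. Optimality of $x^*$ gives $A^*\ge0$ on $X$.

A convex function with an $L$-Lipschitz gradient on $\mathbb R^d$ satisfies [14, Thm. 2.1.5]

$$\|g-g^*\|^2\le2L\big(F(x)-F(x^*)-\langle g^*,x-x^*\rangle\big).$$

The right side is at most $2LZ$. Convexity also gives

$$0\ge A(x^*)\ge\langle g^*-g,x-x^*\rangle\ge-\sqrt2D\|g-g^*\|.$$

Equip affine functions $T$ with the Hilbert norm $\|T\|_\circ^2=2T(x^*)^2+4D^2\|\nabla T\|^2$. It satisfies $|T(z)|\le\|T\|_\circ$ for $z\in X$. With $K=4D\sqrt L$, the preceding inequalities give

$$\|A-A^*\|_\circ^2\le K^2Z.\tag{11}$$

Let $Y_j=(-A(x_j))_+$. Since $A^*\ge0$ on $X$, inequality (11) gives $Y_j\le K\sqrt Z$. Since $A(x_j)\le\Delta_j$ and $\sum_j\lambda_jA(x_j)=Z\ge0$, we also have

$$\sum_j\lambda_jY_j\le\bar\Delta.\tag{12}$$

Consequently,

$$E\sum_j\lambda_jA(x_j)^2\le E\sum_j\lambda_j\Delta_j^2+K\,E\bar\Delta^{3/2}\le\varepsilon^2+K\varepsilon^{3/2}.\tag{13}$$

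The term $\varepsilon^{3/2}$ is the source of the exponent $3/4$.

### 2) Workers with small weights

Let $A_j=E_jA$ and $s_j^2=E\|A_j-A_{j-1}\|_\circ^2$. Martingale increments are orthogonal and $A^*$ is deterministic, so (11) gives

$$\sum_js_j^2\le K^2\varepsilon.\tag{14}$$

Replace $x_j$ by an independent copy $x_j'$, and call the resulting gap $Z'$. Since $F\ge A$,

$$Z-Z'\le\lambda_j\big(A(x_j)-A(x_j')\big).$$

Integrate out $x_{j+1},\dots,x_k$. The left side becomes a difference of two copies of $E_jZ$ that are i.i.d. given $x_1,\dots,x_{j-1}$. The positive part of that difference has second moment $e_j$. Therefore

$$\sqrt{e_j}\le\lambda_j\big(\|A_j(x_j)\|_{L^2}+\|A_j(x_j')\|_{L^2}\big).$$

Conditional Jensen gives $\|A_j(x_j)\|_{L^2}\le\|A(x_j)\|_{L^2}$. The function $A_{j-1}$ is independent of both $x_j$ and $x_j'$, so

$$\|A_j(x_j')\|_{L^2}\le\|A_{j-1}(x_j')\|_{L^2}+s_j=\|A_{j-1}(x_j)\|_{L^2}+s_j\le\|A_j(x_j)\|_{L^2}+2s_j.$$

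It follows that $e_j\le8\lambda_j^2\big(EA(x_j)^2+s_j^2\big)$.

Let $J$ be any set of indices whose weights are at most $\omega$. By (13), (14) and $n=1+K/\sqrt\varepsilon$,

$$\sum_{j\in J}e_j\le8\varepsilon^2(\omega n+\omega^2n^2).\tag{15}$$

For equal weights, take all indices and $\omega=1/k$. Together with $\mathcal V[Z]\le\varepsilon^2$, this proves part 1.

### 3) Properties of the tapered weights

Now assume that the $x_i$ are i.i.d. and that the weights are (2). Since $h/(k-h)\le R$, the weights are nonincreasing.

The inequality $1+R/j\ge(1+1/j)^R$ gives

$$W_{h+1}\le(h+1)^{-R}\le(2/R)^Rk^{-R}\le2k^{-R}.$$

Thus the weights with index above $h$ are at most $\omega=4k^{-1-R}$.

For $i\le h$ and $j>i$, set $p_{ij}=\lambda_j/W_{i+1}$. Then

$$\sum_{j>i}p_{ij}=1,\qquad\sum_{i\le\min\{h,j-1\}}p_{ij}\le R.\tag{16}$$

Indeed, the second sum is at most $(j-1)\lambda_j/W_j\le R$ for $j\le h$, and at most $h/(k-h)\le R$ for $j>h$.

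### 4) Comparing a heavy worker with a lighter one

We use the Hoeffding decomposition [9]. It writes a square-integrable function of independent variables as an orthogonal sum $Z=\sum_{I\subseteq[k]}Z_I$, where $Z_I$ depends only on the variables in $I$ and has mean zero in each of them. The orthogonal projection $E_i-E_{i-1}$ retains the terms with $\max I=i$.

For $i<j$, let $Z^{ij}$ be the gap after exchanging $x_i$ and $x_j$. If $\max I=i$, the $I$-component of $Z^{ij}$ has the same norm as the component of $Z$ indexed by $(I\setminus\{i\})\cup\{j\}$. These index sets are distinct and have maximum $j$. Hence $\|(E_i-E_{i-1})Z^{ij}\|_{L^2}^2\le e_j$, and

$$e_i\le2e_j+2E(Z-Z^{ij})^2.$$

Multiply by $p_{ij}$ and sum. Using (16) and $R\le1/4$, we get

$$\sum_{i\le h}e_i\le\tfrac12\mathcal V[Z]+2\Xi,\qquad\Xi=\sum_{i\le h}\sum_{j>i}p_{ij}\,E(Z-Z^{ij})^2.\tag{17}$$

### 5) The cost of the exchanges

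The tangent inequality and $\lambda_i\ge\lambda_j$ give

$$Z-Z^{ij}\le(\lambda_i-\lambda_j)\big(A(x_i)-A(x_j)\big)\le\lambda_i(\Delta_i+Y_j).$$

We also have $Z-Z^{ij}\le Z$. The law of $Z-Z^{ij}$ is symmetric, so

$$E(Z-Z^{ij})^2=2E(Z-Z^{ij})_+^2\le4\lambda_i^2\varepsilon^2+4E\min\{Z,\lambda_iY_j\}^2.\tag{18}$$

We claim that for all numbers $z,y\ge0$,

$$\sum_{i\le h}\frac{\min\{z,\lambda_iy\}^2}{W_{i+1}}\le3Rzy.\tag{19}$$

Assume $z,y>0$ and put $\chi_i=\lambda_iy/z$. The left side equals

$$Rzy\sum_{i\le h}\frac1i\min\{\chi_i,1/\chi_i\}.$$

The sequence $i\chi_i$ is nonincreasing, so the indices with $\chi_i>1$ form a possibly empty initial segment $1,\dots,m$. For $i\le m$ we have $i\chi_i\ge m$, and these terms sum to at most $1$. For $i>m$ we have $i\chi_i\le m+1$, and these terms sum to at most $(m+1)\sum_{i>m}i^{-2}\le2$. This proves (19).

Now combine (18), (19), (12) and $\lambda_i\le R/i$ for $i\le h$:

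$$\Xi\le8R^2\varepsilon^2+12R\,E\Big[Z\sum_j\lambda_jY_j\Big]\le14R\varepsilon^2.$$

By (17), and by (15) applied to the indices above $h$,

$$\mathcal V[Z]\le56R\varepsilon^2+16\varepsilon^2(\omega n+\omega^2n^2).$$

If $\omega n\le1$, this proves part 2. Otherwise part 2 follows from $\mathcal V[Z]\le\varepsilon^2$. ∎

## Appendix E: Proof of Corollary 6

*Upper bound.* Let $M=\max_kq_k/r(k,q_k)$, so that $V^*\asymp1/M$. We have $M\ge2$: either $q_1\ge2$, or all counts equal one and $M=Q$.

Since $r(k,q_k)\ge q_k/M$, equation (1) gives

$$k\le Mq_k^{-3/4-q_k/(4M)}.$$

The right side decreases in $q_k$. Hence at most $Ms^{-3/4-s/(4M)}$ workers take $s$ or more steps. Summing over $s\ge1$ and splitting at $s=\sqrt M$ gives

$$Q\le4M^{9/8}+M\int_0^\infty s^{-3/4}e^{-s\ln M/(8M)}\,ds\le\frac{CM^{5/4}}{(\ln M)^{1/4}}.$$

In particular, $\ln Q\le C\ln M$. It follows that $M^5\ge cQ^4\ln Q$.

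*Lower bound.* Let $q=\lceil(Q/\ln Q)^{4/5}\rceil$ and $N=\lceil Q/q\rceil$. Distribute the $Q$ steps among $N$ workers, giving each between $1$ and $q$ steps. Theorem 5 and the monotonicity properties of $r$ give $V^*\ge c\,r(N,q)/q$.

Here $q^{1/4}/N\asymp1/\ln Q$, so (3) shows that $r(N,q)\ln q$ is bounded. Equation (1) then gives $r(N,q)\asymp1/\ln Q$. Therefore

$$V^*\ge\frac c{q\ln Q}\asymp(Q^4\ln Q)^{-1/5}.\qquad∎$$
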